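# Fitting Linear Dynamical Systems with $r$ Hidden Variables Takes Time $n^{\Theta(r^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a linear Gaussian state-space model is not concave, and the usual fitting methods either stop at a local maximum or assume that the model is true. In this paper we determine the complexity of finding the global maximum. For arbitrary data of size $n$, a model with $r$ hidden variables can be fitted to $b$ bits of accuracy in time $(n+b)^{O(r^2)}$. For fixed $r$ this is polynomial in the number of observed variables, and it gives a proper agnostic learning algorithm. We further show that the problem is NP-hard when $r$ varies, and that under the Exponential Time Hypothesis the exponent cannot be lowered to $o(r^2)$. Both bounds also hold for least-squares training of linear recurrent networks and for $H_2$-optimal model reduction.

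## 1 INTRODUCTION

State-space models are used when many variables are measured repeatedly, and their dependence over time is thought to pass through a few hidden variables.

Recordings from a population of neurons are an example. Hundreds of channels are observed over repeated trials, and the investigator wants the best description with, say, three hidden variables. No such description is expected to be exactly true.

The standard criterion is maximum likelihood, which remains meaningful under misspecification (Douc and Moulines [7]). It is usually pursued by the EM algorithm [14], which may stop at a local maximum. With $d$ observed and $r$ hidden variables there are more than $rd$ parameters, so general global methods take time exponential in $d$. Can the best model of a given order be found, for arbitrary data, in time polynomial in $d$ and in the length of the record? How must the time depend on $r$? In learning theory this is the problem of **proper agnostic learning** of linear dynamical systems. To our knowledge both questions have been open, the first even for $r=2$.

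Our starting point is the two-block analysis of Wegelin and Richardson [17]. They showed that when within-block errors are unrestricted, a hidden variable constrains only the cross-covariance. It can be exchanged for a pair of variables, one for each block, and at one extreme of their feasible set each of these is a linear function of its block. The likelihood is then maximized by reduced-rank regression [1].

We make the same exchange at every time step. Each observation is replaced by $2r$ linear functions of it, and the rest of its covariance is estimated in closed form. What remains depends on the unknowns only through $O(r^2)$ quadratic polynomials, and can be optimized exactly. We then show that the exponent has the right order, by encoding $\Omega(r^2)$ quadratic equations in a system with $r$ hidden variables.

Earlier guarantees are of three kinds.

- Subspace, moment and gradient methods succeed when the data come from a system of the stated order, under further regularity conditions [3, 5, 10]; see Tsiamis et al. [15] for a survey. On general data some subspace methods need not return a valid model (Lindquist and Picci [12]).
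- Spectral filtering [11] tolerates misspecification, but does not return a system of order $r$.
- Algebraic methods find global optima for scalar series [16], where there are only $O(r)$ parameters.

The separation of a series into a few dynamic components and white noise goes back to Peña and Box [13]. Efficient computation with few quadratics is due to Barvinok [4] and to Grigoriev and Pasechnik [9]. Our plan of pairing a fixed-rank algorithm with a lower bound on its exponent follows Arora et al. [2].

## 2 MODELS

We describe two families of models and then state the main result. Norms are Euclidean or Frobenius unless marked otherwise.

### 2.1 STATE-SPACE MODELS

A **state-space model** of order $r\ge1$ and dimension $d$ is specified by

$$s_{t+1}=As_t+w_t,\qquad x_t=Cs_t+v_t,\qquad t=1,\dots,T. \tag{1}$$

Here $s_t\in\mathbb R^r$ is hidden and $x_t\in\mathbb R^d$ is observed. The initial state $s_1\sim N(0,\Pi)$ and the errors $(w_t,v_t)\sim N(0,\Omega)$ are mutually independent. The matrices $\Pi$ and $\Omega$ are positive semidefinite and otherwise unrestricted. We require only that the covariance $\Theta$ of $x=(x_1,\dots,x_T)$ be nonsingular.

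The data are $N\ge1$ rational trajectories $x^1,\dots,x^N$. Put

$$S=\frac1N\sum_i x^i(x^i)^\top,\qquad \Gamma=\frac1{NT}\sum_{i,t}x^i_t(x^i_t)^\top .$$

Maximizing the likelihood amounts to minimizing the **loss**

$$L=\log\det\Theta+\operatorname{tr}(\Theta^{-1}S). \tag{2}$$

Let $L^*$ be its infimum over models of order $r$. By continuity the infimum is unchanged if we admit only **regular** models, those with $\Pi$ and $\Omega$ positive definite.

### 2.2 INDEX MODELS

Let $p=\min(d,2r)$. An **index model** consists of an invertible $d\times d$ matrix

$$M=\begin{bmatrix}R\\Q\end{bmatrix},\qquad R \text{ of size } p\times d,$$

together with a regular state-space model of order $r$ and dimension $p$, called the **core**. It states that the indices $y_t=Rx_t$ follow the core, while the vectors $Qx_t$ are standard normal, independent of each other and of the indices.

The core has $O(r^2)$ parameters, however large $d$ is. We write $\Theta_c$ for the covariance that it assigns to $(y_1,\dots,y_T)$.

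### 2.3 MAPS BETWEEN THE MODELS

Multiplication by $M^{-1}$ turns an index model into a regular state-space model of order $r$.

Every regular model arises in this way. The conditions

$$u^\top C=0,\qquad u^\top\operatorname{Cov}(v_t,w_t)=0$$

define a subspace of dimension at least $d-p$. Take as the rows of $Q$ any $d-p$ vectors in it that are orthonormal for the inner product $\operatorname{Var}(v_t)$. Take as the rows of $R$ any basis of their orthogonal complement for that inner product. Then $Qx_t=Qv_t$ is standard normal and independent of $(w_t,Rv_t)$, and $Rx_t=RCs_t+Rv_t$ follows a regular core.

Thus the two families give the same distributions. This leads to the main result. Let $n$ be the length of the input, with $r$ written in unary.

**Theorem 1** *There is a deterministic algorithm which, given the data, $r$, and an integer $b\ge1$, returns a state-space model of order $r$ with*

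$$L\le\max\{L^*,-b\}+2^{-b}.$$

*Its parameters are real algebraic numbers. The algorithm uses $(n+b)^{O(r^2)}$ bit operations.*

The term $-b$ is present because the likelihood may be unbounded. If $S$ is nonsingular then $L^*\ge\log\det S+dT\ge-n^{O(1)}$, and the term can be dropped.

### 2.4 PROOF OF THE MAIN RESULT

The proof uses one published result, stated as Lemma 5 in Section 4.

If $\Gamma$ is singular, white noise with covariance $\Gamma+2^{-j}I$ has loss below $-b$ for some $j=(n+b)^{O(1)}$. Assume therefore that $\Gamma$ is nonsingular. Since the basis forming $R$ was arbitrary, we may impose

$$R\Gamma R^\top=I. \tag{3}$$

**The within-block covariance.** The loss of an index model is

$$L=L_c-2T\log|\det M|+T\operatorname{tr}(Q\Gamma Q^\top),$$

where $L_c$ is the loss of the core on the data $y^i_t=Rx^i_t$. By Fischer's inequality and (3),

$$(\det M)^2\det\Gamma=\det(M\Gamma M^\top)\le\det(Q\Gamma Q^\top).$$

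Also $\operatorname{tr}X-\log\det X\ge d-p$ for $X=Q\Gamma Q^\top$. Hence

$$L\ge L_c+T(\log\det\Gamma+d-p), \tag{4}$$

with equality when $Q$ is chosen so that $M\Gamma M^\top=I$. For that choice the model is

$$x_t=\Gamma R^\top y_t+\text{independent white noise of covariance }\Gamma-\Gamma R^\top R\Gamma. \tag{5}$$

**The hidden trajectories.** For the rest of this proof $A,C,\Pi,\Omega$ belong to the core. Write $\Pi=J_0J_0^\top$ and $\Omega=JJ^\top$ with square factors, and introduce $K_0,K$ satisfying

$$J_0K_0=I,\qquad JK=I. \tag{6}$$

Let $\theta=(A,C,J_0,K_0,J,K)$ and $D=\det\Theta_c$. Treat the hidden states $s^i_t$ as further unknowns, and define

$$\mathcal E=\frac1N\sum_i\left(\|K_0s^i_1\|^2+\sum_{t=1}^T\left\|K\begin{bmatrix}s^i_{t+1}-As^i_t\\ Rx^i_t-Cs^i_t\end{bmatrix}\right\|^2\right).$$

Each summand is the quadratic form in the joint density of $(s,y)$. By the Schur complement formula its minimum over $s$ is $y^\top\Theta_c^{-1}y$. Thus

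$$L_c=\log D+\min_s\mathcal E .$$

Note that $\mathcal E>0$, because (3) prevents the indices from all vanishing.

**The scale.** Multiplying $\Pi$ and $\Omega$ by $\lambda$ changes $\log D+\mathcal E$ into $\log D+pT\log\lambda+\mathcal E/\lambda$. This is least at $\lambda=\mathcal E/(pT)$. Put

$$\Phi=D\,\mathcal E^{pT},\qquad L_0=T\log\det\Gamma+dT-pT\log(pT).$$

With (4) we obtain $L^*=L_0+\log\Phi^*$, where $\Phi^*$ is the infimum of $\Phi$ over all $(\theta,R,s)$ satisfying (3) and (6). Moreover any such point yields, by rescaling and (5), a model with loss at most $L_0+\log\Phi$.

**The quadratic map.** Introduce a slack variable $u$, and list the entries of

$$\theta,\qquad u,\qquad R\Gamma R^\top,\qquad \sum_i s^i_1(s^i_1)^\top,\qquad \sum_{i,t}\begin{bmatrix}s^i_t\\s^i_{t+1}\\Rx^i_t\end{bmatrix}\begin{bmatrix}s^i_t\\s^i_{t+1}\\Rx^i_t\end{bmatrix}^\top. \tag{7}$$

These are $O(r^2)$ polynomials of degree at most two in $n^{O(1)}$ unknowns. The quantity $\mathcal E$ is a polynomial of degree five in the entries of (7). The determinant $D$ is a polynomial in $\theta$ of degree $O(rT^2)$. For rational $a$, therefore,

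$$(\Phi+u^2-a)^2+\|R\Gamma R^\top-I\|^2+\|J_0K_0-I\|^2+\|JK-I\|^2$$

is a polynomial of degree $n^{O(1)}$ in the entries of (7). Its coefficients have polynomial length, and can be found by interpolation at $n^{O(r^2)}$ points. It has a real zero exactly when some feasible point has $\Phi\le a$. After denominators are cleared, Lemma 5 decides this and supplies the point.

A white-noise core shows that $a=(pT)^{pT}$ is feasible. Since $|L_0|\le n^{O(1)}$, bisection finds in $(n+b)^{O(1)}$ steps a feasible point with

$$\Phi\le\Phi^*+2^{-b}e^{-b-L_0}\le(1+2^{-b})\max\{\Phi^*,e^{-b-L_0}\}.$$

Taking logarithms gives the theorem. □

### 2.5 EXAMPLE

Let $r=1$, and restrict $w_t$ and $v_t$ to be uncorrelated. Only the condition $u^\top C=0$ remains in Section 2.3, so one index suffices. For a fixed core the best $R$ minimizes a Rayleigh quotient. The optimal loss is

$$T(\log\det\Gamma+d-1)+\inf_{\text{cores}}\Big[\log\det\Theta_c+\lambda_{\min}\Big(\Gamma^{-1}\sum_{t,t'}(\Theta_c^{-1})_{tt'}S_{tt'}\Big)\Big],$$

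where the $S_{tt'}$ are the $d\times d$ blocks of $S$. As in the two-block problem, the loadings come from an eigenvector. With several indices the rows of $R$ are coupled, and Lemma 5 takes the place of this formula.

### 2.6 DISCUSSION

Write $\mathrm{KL}(\Sigma\|\Theta)$ for the Kullback–Leibler divergence between centered Gaussians with covariances $\Sigma$ and $\Theta$. For nonsingular $S$,

$$2\,\mathrm{KL}(S\|\Theta)=L-\log\det S-dT. \tag{8}$$

**Corollary 2** *Let $\Sigma$ be any $dT\times dT$ covariance with eigenvalues in $[2^{-b},2^b]$, and let $0<\varepsilon\le1$. From $(dTb/\varepsilon)^{O(1)}$ independent draws of $N(0,\Sigma)$ one can compute, in time $(rdTb/\varepsilon)^{O(r^2)}$, a model $\hat\Theta$ of order $r$ such that with probability at least $2/3$*

$$\mathrm{KL}(\Sigma\|\hat\Theta)\le\inf_{\Theta\text{ of order }r}\mathrm{KL}(\Sigma\|\Theta)+\varepsilon .$$

*Proof.* Let $\vartheta=\varepsilon/(100\,dTb)$. We have

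$$\mathbb E\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|^2=dT(dT+1)/N.$$

So polynomially many draws, rounded to polynomially many bits, give $e^{-\vartheta}\Sigma\preceq S\preceq e^{\vartheta}\Sigma$ with probability at least $2/3$. By Theorem 1 and (8), minimize $\mathrm{KL}(S\|\Theta)$ to within $\varepsilon/4$.

Call the infimum in the statement $\mathrm{OPT}$. The choice $\Theta=2^bI$ shows that $\mathrm{OPT}\le dTb$. Two applications of Lemma 6 give

$$\mathrm{KL}(\Sigma\|\hat\Theta)\le(1+4\vartheta)\big[(1+4\vartheta)\mathrm{OPT}+3\vartheta dT+\varepsilon/4\big]+3\vartheta dT\le \mathrm{OPT}+\varepsilon.\quad\square$$

No stability, observability or controllability has been assumed. Theorem 1 also holds if $w_t$ and $v_t$ must be uncorrelated: the maps of Section 2.3 preserve this property, and we take $J$ block diagonal. The proof does not cover diagonal $\operatorname{Var}(v_t)$. As in [17], the equivalence of the two families rests on leaving the within-block errors free.

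## 3 RELATED COMPLEXITY RESULTS

In this section we show that the exponent in Theorem 1 has the right order. We treat three problems together. In each the order $r$ is part of the input.

- **(ML)** Minimize the loss (2).
- **(LS)** Given rational input and output sequences $(u^i_t,y^i_t)$, minimize $\sum_{i,t}\|y^i_t-Cs^i_t\|^2$ over $(A,B,C)$, where $s^i_0=0$ and $s^i_t=As^i_{t-1}+Bu^i_t\in\mathbb R^r$.
- **(H2)** Given rational matrices $H_0,H_1,\dots$, zero beyond a finite list, minimize $\sum_{l\ge0}\|H_l-CA^lB\|^2$ over $(A,B,C)$ with $A$ of size $r\times r$.

The Exponential Time Hypothesis (ETH) says that for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$. It implies that the existence of a $k$-clique in a graph with $h$ vertices cannot be decided in time $f(k)h^{o(k)}$, for any computable $f$ (Chen et al. [6]). The same reduction applies to randomized algorithms.

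**Theorem 3** *The following statements hold.*

*(a) Problems (LS) and (H2) can be solved to within $2^{-b}$ in time $(n+b)^{O(r^2)}$.*

*(b) There is a constant $c$ such that, for each of (ML), (LS) and (H2), approximating the optimal value to within $n^{-c}$ is NP-hard. Under ETH it cannot be done in time $f(r)\,n^{o(r^2)}$.*

*(c) Under ETH for randomized algorithms, the guarantee of Corollary 2 cannot be achieved in time $f(r)\,(dTb/\varepsilon)^{o(r^2)}$.*

Thus each problem is tractable for every fixed order, and under ETH the exponent is $\Theta(r^2)$. The hard instances have many observed variables and many trajectories. The theorem does not rule out faster constant-factor approximations, or faster methods that use additional hidden variables.

### 3.1 SHIFT-INVARIANT SUBSPACES

Fix a graph with $h\ge2$ vertices and an integer $k\le h$. We write $X\lesssim Y$, or $X=O^*(Y)$, if $\|X\|\le h^cY$ for an absolute constant $c$. Parameters $\gamma,\kappa,\eta,T_0,T,\tau$ will be chosen in that order, each a fixed power of $h$. The hidden factors used to choose a parameter depend only on the earlier ones.

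The lower bounds all follow from one construction.

**Proposition 4** *In time $h^{O(1)}$ one can compute an order $r=O(\sqrt k)$, an integer $T_0\lesssim1$, rationals $\beta\lesssim 1$ and $\delta\gtrsim1$, and square rational matrices $H_l\lesssim1$, zero for $l>r$, with these properties.*

1. *If there is a $k$-clique, some $(A,B,C)$ of order $r$ has $\sum_{l\ge0}\|H_l-CA^lB\|^2\le\beta$.*
2. *Otherwise every $(A,B,C)$ of order $r$ has $\sum_{l<T_0}\|H_l-CA^lB\|^2\ge\beta+\delta$.*

We use the classical description of stable systems by invariant subspaces (see, for example, [8]). Let $\ell^2$ be the space of square-summable vector sequences $f=(f_0,f_1,\dots)$, and let $\sigma f=(f_1,f_2,\dots)$. A subspace $\mathcal K$ is **invariant** if $\sigma\mathcal K\subseteq\mathcal K$.

Let $\mathcal K$ be invariant of finite dimension $\rho$, and let $O:\mathbb R^\rho\to\mathcal K$ be an isometry with block rows $O_l$. Then $\sigma O=OA$ for some $A$, and

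$$O_l=O_0A^l,\qquad O_0^\top O_0+A^\top A=I. \tag{9}$$

Put $U=O(I-AA^\top)^{1/2}$. Since $U_lU_{l'}^\top=O_lO_{l'}^\top-O_{l+1}O_{l'+1}^\top$ and $O_l\to0$,

$$O_lO_{l'}^\top=\sum_{i\ge0}U_{l+i}U_{l'+i}^\top. \tag{10}$$

From (9) and the inequality $x-x^2\le1-x$ we also obtain

$$OA\,O_0^\top O_0\,A^\top O^\top=O\big(AA^\top-(AA^\top)^2\big)O^\top\preceq UU^\top. \tag{11}$$

We identify quadratic forms with symmetric matrices. The **gain** of $\mathcal K$ for a form $G$ is $\operatorname{tr}(O^\top GO)$. If $G=HH^\top$, projecting the columns of $H$ on $\mathcal K$ leaves a squared error equal to $\operatorname{tr}G$ minus the gain.

### 3.2 PROOF OF PROPOSITION 4

Lemma 7 in Section 4 converts the graph into a question about $q\times m$ matrices with orthonormal columns, where $m=O(\sqrt k)$. Take $m,q,\Lambda,\gamma$ from that lemma, and put $r=m+1$.

The terms of our sequences have three parts,

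$$f_l=(a_l,W_l,z_l)\in\mathbb R\times\mathbb R^{q\times m}\times\mathbb R^q.$$

Let $\pi_jW$ be the $j$th column of $W$, so that $\sum_j\pi_j^\top\pi_j=I$. Define

$$E(f)=\sum_{l<m}\|W_l\|^2+\Big\|\sum_{j=1}^m\pi_jW_{m-j}\Big\|^2+\|\Lambda W_m\|^2+\sum_{l=0}^m\Big\|z_l-\sum_{j=l+1}^m\pi_jW_{m+l+1-j}\Big\|^2,$$

$$G(f)=\sum_{l\le m}\|f_l\|^2-\kappa E(f)+\kappa E(\sigma f)+2\kappa r\eta\,\|W_m\|^2 .$$

Choose $\kappa\le1$ so small that $0\preceq G\preceq(1+\frac1{4r})I$ for every $0<\eta\le\frac1{2r}$. The form $G$ involves only the lags $l\le m+1$.

The idea is that the coordinates $a_0,\dots,a_m$ span an invariant subspace with gain $r$. The last term of $G$ rewards tilting this subspace towards a matrix $V$. The terms in $E$ charge a fourth-order price for the tilt, which is least when the columns of $V$ are orthogonal and of equal length.

**The gain when there is a clique.** By Lemma 7 there is a $V$ with $\Lambda V=0$ and $V^\top V=\eta I$. Let $g$ be the sequence with

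$$a_m=1,\qquad W_m=V,\qquad z_l=\pi_{l+1}V\quad(l<m),$$

and all other parts zero. Then $\sigma^{m+1}g=0$. The sequences $g,\sigma g,\dots,\sigma^mg$ are orthogonal, with squared norms $N_i=1+(2m-i)\eta$. They span an invariant subspace of dimension $r$.

The last two terms of $E$ vanish on every $\sigma^ig$. Hence $E(g)=0$, and $E(\sigma^ig)=m\eta+\eta=r\eta$ for $1\le i\le m$. The gain is

$$\sum_{i=0}^m\frac{G(\sigma^ig)}{N_i}=r-\kappa r\eta\Big(\frac1{N_m}-\frac1{N_0}\Big)+\frac{2\kappa mr\eta^2}{N_0}=r+\kappa\big(mr\eta^2+O^*(\eta^3)\big). \tag{12}$$

**The gain when there is no clique.** We claim that, for small $\eta$, every invariant subspace of dimension $\rho\le r$ has gain at most

$$r+\kappa\big(mr\eta^2-\gamma\eta^2/8+O^*(\eta^{5/2})\big). \tag{13}$$

Superscripts $a,W,z$ denote the three parts of a block row, with $W$ regarded as a vector of length $qm$. Set

$$e=\operatorname{tr}(U^\top EU),\qquad \omega=\sum_{l>m}\|O_l\|^2,\qquad \zeta=e+\omega,\qquad \mu=\|O^W_m\|^2\le r.$$

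The gain is

$$\rho-\omega-\kappa e+2\kappa r\eta\mu\ \le\ r+\kappa(2r\eta\mu-\zeta). \tag{14}$$

We may therefore assume that $\zeta\le2r\eta\mu$. In particular $\zeta\le\mu$.

*Step 1: the blocks of $U$.* Put $X=U^W_m$ and $Z=XX^\top$. By (10), $\sum_{l>m}\|U_l\|^2=\|O_{m+1}\|^2\le\omega$. Together with the definition of $E$ this gives

$$\sum_{l\ne m}\|U^W_l\|^2\le\zeta,\qquad \|\Lambda X\|^2\le\zeta,\qquad \sum_{l\ge m}\|U^z_l\|^2\le\zeta, \tag{15}$$

$$U^z_{j-1}=\pi_jX+O^*(\sqrt\zeta)\qquad(1\le j\le m). \tag{16}$$

By (10) and (15), $O^W_m(O^W_m)^\top-Z$ is positive semidefinite with trace at most $\zeta$. Hence $\mu-\zeta\le\|X\|^2\le\mu$, and $\sum_l\|U^z_l\|^2\lesssim\mu$.

*Step 2: the fourth-order price.* Let $Y=OA(O^z_0)^\top$. Then $YY^\top\preceq UU^\top$ by (11). Keeping only the first two terms of $E$,

$$\zeta\ge\operatorname{tr}(Y^\top EY)\ge\sum_{j=1}^m\|Y^W_{m-j}\|^2+\Big\|\sum_{j=1}^m\pi_jY^W_{m-j}\Big\|^2 .$$

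By (10),

$$Y^W_{m-j}=O^W_{m-j+1}(O^z_0)^\top=\sum_{i\ge0}U^W_{m-j+1+i}(U^z_i)^\top=Z\pi_j^\top+O^*(\sqrt{\mu\zeta}).$$

Here (16) is used for the term $i=j-1$. The other terms are bounded by (15) and the Cauchy–Schwarz inequality. Define

$$\Psi(Z)=\|Z\|^2+\Big\|\sum_j\pi_jZ\pi_j^\top\Big\|^2.$$

Since $\sum_j\|Z\pi_j^\top\|^2=\|Z\|^2$, the triangle inequality gives

$$\Psi(Z)^{1/2}\le\sqrt\zeta\,\big(1+O^*(\sqrt\mu)\big).$$

As $\zeta\le\mu\le r$, it follows that $\mu\le\operatorname{tr}Z+\zeta\lesssim\sqrt\zeta\lesssim\sqrt{\eta\mu}$. Consequently

$$\mu\lesssim\eta,\qquad \zeta\lesssim\eta^2,\qquad \zeta\ge\Psi(Z)-O^*(\eta^{5/2}). \tag{17}$$

*Step 3: $Z$ has nearly rank one.* Let $c=O^a_0$. This is a single row, of norm at most one, and $cA^m=O^a_m$. Since $(I-c^\top c)^2\preceq I-c^\top c$ and $\|A^m\|^2=\sum_{l\ge m}\|O_l\|^2$,

$$\|(I-c^\top c)A^m\|^2\le\|A^m\|^2-\|cA^m\|^2=\mu+\|O^z_m\|^2+\omega\lesssim\eta .$$

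We used $\|O^z_m\|^2\le\zeta$, which follows from (10) and (15). In the same way $\|O^W_0\|^2\le\mu+\zeta\lesssim\eta$. Therefore

$$O^W_m=O^W_0A^m=(O^W_0c^\top)(cA^m)+O^*(\eta).$$

Put $v=\|cA^m\|\,O^W_0c^\top$, and let $V$ be $v$ regarded as a $q\times m$ matrix. Then $\|v\|^2\lesssim\eta$, and Step 1 gives

$$Z=vv^\top+O^*(\eta^{3/2}),\qquad \mu=\|V\|^2+O^*(\eta^{3/2}),\qquad \|\Lambda V\|^2\lesssim\eta^{3/2}. \tag{18}$$

*Step 4: comparison.* Write $V=\sqrt\alpha\,\bar V$ with $\alpha\ge0$ and $\|\bar V\|^2=m$. Then

$$\Psi(vv^\top)=\|V\|^4+\|V^\top V\|^2=\alpha^2\big(mr+\|\bar V^\top\bar V-I\|^2\big).$$

By (17) and (18),

$$2r\eta\mu-\zeta\le mr\eta^2-mr(\alpha-\eta)^2-\alpha^2\|\bar V^\top\bar V-I\|^2+O^*(\eta^{5/2}).$$

If $\alpha\le\eta/2$, the second term subtracts at least $\eta^2/4$. If $\alpha>\eta/2$, then $\|\Lambda\bar V\|^2\lesssim\eta^{1/2}$ by (18), which is below $\gamma/2$ for small $\eta$. Lemma 7 then shows that the third term subtracts at least $\gamma\eta^2/8$. With (14) this proves (13).

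Now put

$$g_0=r+\kappa\eta^2(mr-\gamma/32),\qquad \delta=\kappa\gamma\eta^2/32.$$

Fix $\eta$ so small that (12) is at least $g_0$ and (13) is at most $g_0-2\delta$. By Lemma 8 write $G=HH^\top$ with $H$ rational. Let $H_l$ be its block rows, and let $\beta=\operatorname{tr}G-g_0$. Property 1 follows from (12), with $C=O_0$ and $B=O^\top H$.

**A finite window.** For property 2 we must also allow unstable systems. Given any $(A,B,C)$ of order $r$, let $P$ project on the range of $O=(CA^l)_{l<T_0}$. The error on the window is at least $\operatorname{tr}G-\operatorname{tr}(PG)$. It suffices to show that $\operatorname{tr}(PG)\le g_0-\delta$, and we may assume that $\operatorname{tr}(PG)\ge r$.

Since $G\preceq(1+\frac1{4r})I$, the diagonal blocks of $P$ at lags $l\le m+1$ have total trace at least $r-\frac14$. So $O$ has rank $r$. After a change of state basis,

$$O^\top O=I,\qquad \sum_{l\ge m+2}\|O_l\|^2\le\tfrac14.$$

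Let $\vartheta=1/(T_0-m-2)$. Some $l$ with $m+2\le l<T_0$ has $\|O_l\|^2\le\vartheta/4$. The matrix $\Xi=\sum_{i<l}O_i^\top O_i$ lies between $\frac34I$ and $I$, and

$$C^\top C+A^\top\Xi A=\Xi+O_l^\top O_l\preceq(1+\vartheta)\Xi .$$

Put $\lambda=(1+\vartheta)^{-1/2}$ and $O'=(\lambda^{i+1}CA^i)_{i\ge0}$. Iterating the last inequality gives $O'^\top O'\preceq\Xi\preceq I$. Thus the range of $O'$ is an invariant subspace of $\ell^2$, of dimension at most $r$, whose projector dominates $O'O'^\top$. On lags $l\le m+1$ we have $O'=O+O^*(\vartheta)$. By (13),

$$\operatorname{tr}(PG)\le\operatorname{tr}(O'^\top GO')+O^*(\vartheta)\le g_0-2\delta+O^*(\vartheta).$$

A large enough $T_0$ gives property 2. Finally, pad the $H_l$ with zeros to make them square. This changes neither optimal error. □

### 3.3 PROOF OF THEOREM 3

**Part (a).** For (LS) the unknowns are $A,B,C$ and the states. List the entries of $A$ and of $C^\top C$, the scalar $\sum (y^i_t)^\top Cs^i_t$, the entries of the summed outer products of $(s^i_t,s^i_{t-1},Bu^i_t)$, and a slack variable. These are $O(r^2)$ polynomials of degree at most two. The objective and the constraint

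$$\sum_{i,t}\|s^i_t-As^i_{t-1}-Bu^i_t\|^2=0$$

are polynomials of bounded degree in them. Lemma 5 and bisection apply as before.

For (H2), suppose that $H_l=0$ for $l\ge T$. Let the $i$th input sequence be the $i$th unit vector at time 1 and zero afterwards, and let $y^i_t$ be the $i$th column of $H_{t-1}$. Then (LS) gives the terms $l<T$. The remaining terms sum to $\sum_i(s^i_T)^\top\Xi\,s^i_T$, where

$$\Xi=\sum_{j\ge1}(A^j)^\top C^\top CA^j.$$

If the objective is finite we may take $A$ stable, by passing to a minimal realization and padding it with zeros. Then $\Xi$ solves $\Xi=A^\top(\Xi+C^\top C)A$. Conversely, every positive semidefinite solution of this equation dominates the series. So we add the equation, an unknown square root of $\Xi$, and the entries of $\sum_is^i_T(s^i_T)^\top$. The list still has length $O(r^2)$.

**Part (b).** Since $r^2=O(k)$, Proposition 4 gives both claims for (H2). It gives them for (LS) through the impulse data just described, with length $T_0$.

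For (ML), choose $T$ so that

$$(T-T_0)(\beta+\delta)\ge T\beta+1.$$

Let $F$ be the symmetric matrix of $T\times T$ blocks with zero diagonal blocks and $F_{t+1+l,\,t}=H_l$. Put $S=I+\tau F$, which is positive definite for small $\tau$. By Lemma 8, $S$ is a sum of $N'$ rational outer products. Multiply these vectors by $N'$ and add zero vectors until there are $N=N'^2$. This gives data with second moment $S$.

We have $2\,\mathrm{KL}(S\|\Theta)=\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $S^{1/2}\Theta^{-1}S^{1/2}$. If this sum is $O^*(\tau^2)$, then $\Theta-S=O^*(\tau)$. Whenever $\Theta-S=O^*(\tau)$, Taylor expansion gives

$$2\,\mathrm{KL}(S\|\Theta)=\tfrac12\|\Theta-S\|^2+O^*(\tau^3). \tag{19}$$

Suppose there is a clique. Take $(A,B,C)$ from property 1, and in (1) let $s_1=0$, $v_t\sim N(0,I)$ and $w_t=\tau Bv_t$. Then

$$\Theta=(I+\tau\hat F)(I+\tau\hat F)^\top,$$

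where $\hat F\lesssim1$ is strictly lower triangular with blocks $\hat F_{t+1+l,\,t}=CA^lB$. By (19), $2\,\mathrm{KL}(S\|\Theta)\le\tau^2T\beta+O^*(\tau^3)$.

Suppose there is no clique. In any model (1) the cross-covariances factor through the hidden state:

$$\Theta_{t+1+l,\,t}=CA^l\operatorname{Cov}(s_{t+1},x_t).$$

Apply property 2 for each $t\le T-T_0$, with $B=\tau^{-1}\operatorname{Cov}(s_{t+1},x_t)$. This gives $\frac12\|\Theta-S\|^2\ge\tau^2(T\beta+1)$. Either $2\,\mathrm{KL}(S\|\Theta)$ already exceeds $\tau^2(T\beta+1)$, or (19) applies.

For small $\tau$, then, the infimum of $2\,\mathrm{KL}(S\|\Theta)$ is at most $\tau^2(T\beta+\frac14)$ in the first case and at least $\tau^2(T\beta+\frac34)$ in the second. By (8) this is a gap of $\tau^2/2\gtrsim1$ in $L^*$.

**Part (c).** Run the learner on draws from $N(0,S)$ with $\varepsilon=\tau^2/16$, and evaluate the divergence of its output. This separates the two cases with probability at least $2/3$. □

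## 4 APPENDIX

The first lemma is the main theorem of Grigoriev and Pasechnik [9], over the integers.

**Lemma 5** *Let $Q_1,\dots,Q_K$ be integer polynomials of degree at most two in $\nu$ variables. Let $P$ be an integer polynomial of degree at most $D$ in $K$ variables. In $(D\nu)^{O(K)}$ arithmetic operations one can compute a finite set of points of*

$$\{X\in\mathbb R^\nu:P(Q_1(X),\dots,Q_K(X))=0\},$$

*given by real univariate representations, which meets every connected component. The integers that occur are at most $(D\nu)^{O(K)}$ times as long as those of the input.*

**Lemma 6** *Let $\Sigma,\Sigma',\Theta$ be positive definite of size $D$, with $e^{-\vartheta}\Sigma\preceq\Sigma'\preceq e^\vartheta\Sigma$ and $0\le\vartheta\le1$. Then*

$$\mathrm{KL}(\Sigma'\|\Theta)\le(1+4\vartheta)\,\mathrm{KL}(\Sigma\|\Theta)+3\vartheta D.$$

*Proof.* Since $e^\vartheta-1\le2\vartheta$,

$$\mathrm{KL}(\Sigma'\|\Theta)-\mathrm{KL}(\Sigma\|\Theta)\le\vartheta\operatorname{tr}(\Theta^{-1}\Sigma)+\vartheta D/2.$$

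Summing $\lambda\le2(\lambda-1-\log\lambda)+2$ over the eigenvalues of $\Theta^{-1}\Sigma$ gives $\operatorname{tr}(\Theta^{-1}\Sigma)\le4\,\mathrm{KL}(\Sigma\|\Theta)+2D$. □

**Lemma 7** *From the graph and $k$ one can compute in polynomial time integers $m=O(\sqrt k)$ and $q\lesssim1$, a rational orthogonal projector $\Lambda$ on $\mathbb R^{q\times m}$, and $\gamma\in(0,1]$ with $\gamma\gtrsim1$, such that:*

1. *if there is a $k$-clique, some $V$ has $V^\top V=I$ and $\Lambda V=0$;*
2. *otherwise $\|V^\top V-I\|^2+\|\Lambda V\|^2\ge\gamma$ whenever $\|V\|^2=m$.*

*Proof.* Number the vertices $1,\dots,h$. Let $\xi$ have coordinates $\xi_0$ and $\xi_{au}$, for $a\le k$ and $u\le h$. Put $\lambda_a=\sum_uu\,\xi_{au}$. Consider the $4k+1$ quadratic forms

$$\phi_{a0}=\sum_u\xi_{au}^2-\xi_0^2,\qquad \phi_{a1}=\sum_uu\,\xi_{au}^2-\lambda_a\xi_0,\qquad \phi_{a2}=\sum_uu^2\xi_{au}^2-\lambda_a^2,$$

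$$\phi_{a3}=\xi_0\Big(\sum_u\xi_{au}-\xi_0\Big),\qquad \phi_*=\sum_{a<a'}\ \sum_{u,u'\text{ not adjacent}}\xi_{au}\xi_{a'u'} .$$

No vertex is adjacent to itself. A clique $u_1,\dots,u_k$ gives a common zero, with $\xi_0=\xi_{au_a}=1$ and all other coordinates zero.

Conversely, suppose that $\xi\ne0$ and that every form is at most $\epsilon\|\xi\|^2$ in absolute value, where $\epsilon\le1/(2k)$. The forms $\phi_{a0}$ give $\|\xi\|^2\le2(k+1)\xi_0^2$. Rescale so that $\xi_0=1$. Then

$$\sum_u(u-\lambda_a)^2\xi_{au}^2=\phi_{a2}-2\lambda_a\phi_{a1}+\lambda_a^2\phi_{a0}\lesssim\epsilon .$$

At most one integer is closer than $1/2$ to $\lambda_a$. So there is a vertex $u_a$ such that $\xi_{au}=O^*(\sqrt\epsilon)$ for all $u\ne u_a$. The form $\phi_{a3}$ then gives $\xi_{au_a}=1+O^*(\sqrt\epsilon)$. Hence $\phi_*$ is within $O^*(\sqrt\epsilon)$ of the number of nonadjacent pairs among $u_1,\dots,u_k$. If $\epsilon$ is below a fixed inverse power of $h$, these vertices form a clique.

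Let $m$ be least with $\binom m2\ge4k+1$. Assign the forms to distinct pairs $i<j$ in $\{1,\dots,m\}$. Write them as $\xi^\top Q_{ij}\xi$ with integer matrices $Q_{ij}$, taking $Q_{ij}=0$ for unused pairs. Choose an integer $\nu\lesssim1$ with $\nu^2\ge m+\sum\|Q_{ij}\|^2$. Build a matrix with columns $V_1,\dots,V_m$ from the following groups of rows, all unspecified entries being zero.

- For each pair $i<j$, one group holds $\xi$ in column $i$ and $Q_{ij}\xi$ in column $j$.
- One group holds $\nu\xi$ in column 1.
- For each $i>1$, one row holds a free scalar in column $i$.

As $\xi$ and the scalars vary, these matrices form a linear space $\mathcal L$. Let $\Lambda$ project on $\mathcal L^\perp$. On $\mathcal L$ we have

$$V_i^\top V_j=\xi^\top Q_{ij}\xi\quad(i<j),\qquad \|V_1\|^2=(\nu^2+m-1)\|\xi\|^2 .$$

When the free scalars vanish, no column is longer than $V_1$. Given a clique, scale the common zero so that $\|V_1\|=1$, and choose the scalars to give the other columns unit length. This proves part 1.

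If the inequality in part 2 fails, then $V'=V-\Lambda V$ lies in $\mathcal L$ and satisfies $V'^\top V'=I+O^*(\sqrt\gamma)$. For small $\gamma$ its vector $\xi$ has $\|\xi\|\gtrsim1$, and every form is $O^*(\sqrt\gamma)\|\xi\|^2$. When $\gamma$ is a sufficiently small inverse power of $h$, this yields a clique. □

**Lemma 8** *A rational positive semidefinite matrix can be written in polynomial time as $HH^\top$, with $H$ rational.*

*Proof.* Symmetric Gaussian elimination writes it as $\sum_jc_ju_ju_j^\top$, with rational $u_j$ and positive rational $c_j$. A fraction $a/a'$ equals $aa'/a'^2$. Expand $aa'$ in binary, and observe that each power of two is a square or a sum of two equal squares. □
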